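# RANK-SQUARED SAMPLE COMPLEXITY OF BILINEAR ATTENTION SCORE ESTIMATION WITH HEAVY-TAILED TOKENS: A LOW-DEGREE LOWER BOUND FOR SMALL RANKS AND A NEARLY MATCHING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank-$r$ attention score $x^\top M^*z$ on $d$-dimensional tokens can be learned in polynomial time from about $rd$ examples when the tokens are independent, isotropic and sub-Gaussian. We ask what remains when only the tail condition is removed. Exhaustive search still predicts 99% of the scores, to within a constant multiple of the noise level, from $O(rd)$ examples. We give evidence that efficient estimators need nearly $r$ times as many. Let $C\log d\le r\le d^{1/100}$ and let the Frobenius radius be $d^{\log d}$. We prove that any polynomial-time estimator that predicts half of the scores to unit error from $cr^2d/\log^2d$ examples, even noiseless ones, solves an explicit testing problem on which all polynomials of degree $d^{1/20}$ fail. Under the low-degree hypothesis for that problem, no such estimator exists. Unconditionally, we give a polynomial-time estimator that uses $r^2d$ examples, up to logarithmic factors in the dimension and the signal-to-noise ratio. Under the hypothesis, the exponent of the rank in this range is therefore exactly two.

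## 1 INTRODUCTION

An attention head compares two tokens through a bilinear form whose rank is at most the width of its query and key projections. A narrow head has about $rd$ parameters in place of $d^2$. Anonymous (2027) shows that this saves a factor of order $d/r$ in samples, and that a convex program realizes the saving.

That analysis assumes independent isotropic sub-Gaussian tokens. Its sample size condition grows as the twentieth power of the sub-Gaussian constant, so it says little about tokens with rare large features. Two questions follow. Does the saving survive without a tail condition? If it does, can an efficient estimator collect it?

Existing results suggest that both answers are yes. Light-tailed tokens give matrix sensing, and one-hot tokens give matrix completion. At both extremes, polynomial-time algorithms predict most scores from a number of samples linear in $r$. This paper gives evidence that their common generalization behaves differently. Our contributions are the following.

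- **A lower bound at $r^2d$.** For $C\log d\le r\le d^{1/100}$ and quasi-polynomial radius, we reduce an explicit testing problem to score prediction from $cr^2d/\log^2d$ samples. We prove that low-degree polynomials fail on that problem (Theorems 1 and 2). The tokens are exactly independent and isotropic, the labels may be noiseless, and the predictor need not be bilinear. A variant with polynomial radius loses a factor $d^{\varepsilon}$.
- **A nearly matching algorithm.** For every pair of independent isotropic token laws, a polynomial-time estimator predicts 99% of the scores to within a multiple of the noise level. It uses $r^2d$ samples, up to logarithmic factors (Theorem 3).
- **A separation.** Exhaustive search needs only $O(rd)$ samples. Under the low-degree hypothesis for our testing problem, and in the range above, efficiency costs a factor $r$ up to logarithms (Theorem 4).

The main new idea is an amplification mechanism. Sparse unpredictable labels can conceal a rank-$k$ component of the score, and that component then produces unpredictable labels at a *higher* rate. The rate keeps increasing as long as $n\ll k^2d$.

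### 1.1 Related Work

**Recovery from rank-1 measurements.** Cai and Zhang (2015) and Anonymous (2027) obtain sample sizes linear in $r$ for sub-Gaussian inputs. Huang and Li (2026) do so for quadratic sampling with independent coordinates and $4+\delta$ moments. Hariri (2026) proves the optimal rate for incoherent matrix completion. Without incoherence, Kelner et al. (2023) recover 99% of the rows and columns from $rd^{1+o(1)}$ entries. Our lower bound indicates that their linear dependence on $r$ does not extend to general product designs.

**Computational barriers.** Hardt et al. (2014) prove hardness of matrix completion when the observed positions are adversarial. Chen (2015) derives from planted clique a quadratic rank barrier for separating a low-rank matrix from sparse corruptions. Closest in form are the $k$ versus $k^2$ gaps for sparse regression of Kelner et al. (2024) and Buhai et al. (2024). They also combine a reduction with a low-degree bound, but their designs are ill-conditioned, whereas our vectorized design has identity covariance. We know of no earlier polynomial gap for well-specified low-rank regression under an isotropic product design.

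**Low-degree analysis.** We use the framework of Hopkins (2018) and Kunisky et al. (2019). Hiding non-Gaussian coordinates in a random subspace follows Diakonikolas et al. (2017). Each of our hidden directions is essentially a planted sparse vector (Mao and Wein, 2021). The labels perturb its variance below the spectral threshold of Baik et al. (2005). Ding et al. (2025) compared a large low-degree advantage with a much stronger validation test in block models, and we use a similar comparison.

**Filtering algorithms.** Our estimator follows the strategy of Kelner et al. (2023), which alternates discarding rows with descent steps. A general token is seen only once, so the discarding rule must be learned. For this we use leverage capping (Cohen et al., 2015) and a matrix multiplicative weights filter in the style of Dong et al. (2019).

## 2 Bilinear Scoring Model

### 2.1 Observation Model and Parameter Class

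We observe $n$ independent samples of

$$y=x^\top M^*z+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2),\tag{1}$$

where $x,z\in\mathbb R^d$ and $\epsilon$ are independent. An *instance* consists of the two token laws and the target $M^*$. The class $\mathcal I(d,r,B)$ contains all instances with

$$\mathbb Ex=\mathbb Ez=0,\qquad \mathbb Exx^\top=\mathbb Ezz^\top=I_d,\qquad \operatorname{rank}M^*\le r,\qquad \|M^*\|_F\le B.$$

This is the model of Anonymous (2027) without the sub-Gaussian condition. The estimator knows $d,r,B,\sigma$ but not the token laws. The letters $c,C$ denote positive absolute constants.

### 2.2 Prediction Accuracy

Frobenius error is unsuitable for this class. If the tokens are uniform on $\{\pm\sqrt d\,e_i\}$, the targets $\pm Be_1e_1^\top$ cannot be told apart from $o(d^2)$ samples. As in partial matrix completion, we therefore measure the fraction of scores that are predicted well:

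$$\operatorname{acc}_t(\widehat f)=\Pr_{x,z}\{|\widehat f(x,z)-x^\top M^*z|\le t\}.$$

An estimator is *efficient* if it outputs a predictor that is constructed and evaluated in polynomial time. We count real arithmetic operations and allow spectral decompositions and Gaussian sampling.

### 2.3 Low-Degree Advantage

For two laws $\mathbb P,\mathbb Q$ on labeled data, define

$$\operatorname{Adv}_D=\sup_f\ \frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}}.$$

Here $f$ ranges over polynomials of degree at most $D$ in the covariates, whose coefficients are *arbitrary* square-integrable functions of all the labels. If $\operatorname{Adv}_D=1+o(1)$, the two means of any such $f$ differ by $o(1)$ null standard deviations. When this holds with $D$ at least the squared logarithm of the input size, the low-degree method predicts that no polynomial-time test succeeds.

## 3 Lower Bounds

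Let $d$ be large and even, and let $c_0$ be a small absolute constant. Parameters are *admissible* if

$$\Gamma\ge10,\qquad T=\Big\lceil \frac{0.38\log d}{\log\Gamma}\Big\rceil,\qquad r\le d^{1/100},\qquad d\le n\le \frac{c_0r^2d}{(\Gamma T)^2}.\tag{2}$$

These conditions force $r\ge\Gamma T\ge\log d$.

### 3.1 The Hard Distribution

Let $k$ be the largest power of two with $kT<r$, so that $k\ge r/(2T)\ge\Gamma$. Let $H$ be the symmetric $k\times k$ Sylvester–Hadamard matrix, which has entries $\pm1$ and satisfies $H^2=kI$. Set

$$\rho=d^{-0.4},\quad \beta=d^{-0.37},\quad \lambda=\sqrt{3k/\rho},\quad \eta=8\lambda/d^2,$$

$$\delta_\ell=0.9\,\Gamma^{\ell-T},\quad s_\ell=d^{2(T+1-\ell)},\quad \rho_\ell=\rho(1-\eta^2\delta_\ell/3).$$

Split $\mathbb R^{kT}$ into $T$ blocks of length $k$, called *levels*. An *amplitude* is a fresh uniform variable on $[-1,1]$. Draw the following independently.

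- A **spike** $\xi\in\mathbb R^{kT}$. For each position $(\ell,i)$, with probability $\rho_\ell/k$ it equals an amplitude times $e_{\ell,i}$. Otherwise it is zero.
- A **payload** $\pi\in\mathbb R^{kT}$, defined in the same way with probabilities $\delta_\ell/k$.
- Copies $\xi'$ and $\pi'$ of these two vectors.
- A **seed** $\zeta$. With probability $\beta^2$ it equals $4s_\ell$ times an amplitude, with $\ell$ uniform on $\{-1,0,\dots,T\}$. Otherwise it is zero.

Define $a_\ell=\lambda\xi_\ell+\eta H\pi_\ell$ and $b_\ell=\lambda\xi'_\ell+\eta H\pi'_\ell$ for $1\le\ell\le T$. The choice of $\rho_\ell$ gives $\mathbb Eaa^\top=\mathbb Ebb^\top=I$. The label is

$$
\begin{aligned}
y&=\zeta+\sum_{\ell=1}^T\frac{s_\ell}{k\eta^2}\,a_\ell^\top Hb_\ell\\
&=\zeta+\sum_{\ell=1}^T\Big[\frac{s_{\ell-2}}{64k}\,\xi_\ell^\top H\xi'_\ell+\frac{s_{\ell-1}}8\big(\xi_\ell^\top\pi'_\ell+\pi_\ell^\top\xi'_\ell\big)+s_\ell\,\pi_\ell^\top H\pi'_\ell\Big].
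\end{aligned}\tag{3}
$$

Put $p=d/2$ and $N=n+d$. A *planted data set* draws independent Haar frames $U,V\in\mathbb R^{p\times kT}$ and then $N$ independent triples $(\bar x,\bar z,y)$, where

$$\bar x=Ua+(I-UU^\top)G,\qquad \bar z=Vb+(I-VV^\top)G',$$

and $G,G'$ are fresh standard Gaussian vectors. A *null data set* has the same label law, with $\bar x,\bar z$ standard Gaussian and independent of the labels.

**Testing problem.** The input consists of $\lceil e^{r^2}\rceil$ independent data sets. Under $\mathbb Q$ all are null. Under $\mathbb P$ one of them, chosen uniformly, is planted.

The extra null sets are there because $r$ weak covariance perturbations can shift the spectral statistics of a single data set without revealing any hidden direction.

### 3.2 Hardness of Score Prediction

**Theorem 1 (Low-degree lower bound).** *For admissible parameters and $D=\lfloor d^{1/20}\rfloor$, the testing problem has $\operatorname{Adv}_D=1+o(1)$ as $d\to\infty$. This degree exceeds the squared logarithm of the input size.*

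*Proof sketch.* The spikes carry almost all the variance of the hidden coordinates. Two level-$\ell$ payloads always interact, so they produce a label of size about $s_\ell$ with probability $\delta_\ell^2$. A level-$\ell$ spike interacts with a payload only when their positions agree, which has probability $\delta_\ell/k$. The resulting label has size about $s_{\ell-1}$, so it resembles those produced by level $\ell-1$ at rate $\delta_{\ell-1}^2$. The spike therefore leaves a squared signal of order

$$\frac{(\delta_\ell/k)^2}{\delta_{\ell-1}^2}=\frac{\Gamma^2}{k^2}$$

in the conditional covariance. This is below the spectral threshold when $n\Gamma^2/k^2\ll d$. The seed starts the induction. Appendices A.2 and A.3 give the proof.

**Theorem 2 (Reduction to prediction).** *Take admissible parameters, $B\ge d^{2T+5}$ and any $\sigma\ge0$. Suppose an efficient estimator uses $n$ samples and, on every instance in $\mathcal I(d,r,B)$, achieves $\operatorname{acc}_1\ge1/2$ with probability at least $1/2$. Then a test running in time polynomial in its input size accepts with probability at least $1/2-o(1)$ under $\mathbb P$, and with probability $o(1)$ under $\mathbb Q$.*

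*Proof sketch.* The seed is not part of model (1), so it must be produced by a bilinear form. We append a one-hot block to each token and a sparse rank-one block to the target. The new term is statistically indistinguishable from an independent seed. The test then trains the estimator and validates it on $d$ held-out samples (Appendix A.1).

Both theorems are unconditional. To rule out all efficient estimators, we assume that the prediction of Theorem 1 is correct.

**Low-degree hypothesis.** *Along any admissible sequence with $d\to\infty$, every polynomial-time test for the problem above has $\mathbb P(\text{accept})-\mathbb Q(\text{accept})\to0$.*

This hypothesis is unproved and is specific to our problem. Low-degree predictions can fail in the presence of exact algebraic structure (Holmgren and Wein, 2021; Zadik et al., 2022). We use continuous amplitudes because the known lattice attacks on planted vectors rely on discrete values.

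**Corollary 1 (Conditional sample lower bounds).** *Assume the hypothesis. No efficient estimator meets the guarantee in Theorem 2 in either of the following regimes.*

1. *$C\log d\le r\le d^{1/100}$, $B=d^{\log d}$ and $n\le cr^2d/\log^2d$.*
2. *For fixed $0<\varepsilon<1/100$: $d^{\varepsilon}\le r\le d^{1/100}$, $B=d^{C/\varepsilon}$ and $n\le c\varepsilon^2r^2d^{1-\varepsilon}$.*

*Proof.* Apply Theorem 2 with $\Gamma=10$ and with $\Gamma=d^{\varepsilon/2}$. An estimator may ignore extra samples. ∎

## 4 Upper Bounds

In this section $\sigma>0$, and we use only that $\mathbb E\epsilon^2\le\sigma^2$.

**Proposition 1 (Exhaustive search).** *If $n\ge Crd$, some estimator achieves $\operatorname{acc}_{40\sigma}\ge0.99$ with probability at least $0.9$ on every instance in $\mathcal I(d,r,B)$.*

*Proof.* Over matrices of rank at most $r$, minimize the empirical frequency of $|y-x^\top Mz|>20\sigma$. These events are defined by two quadratic inequalities in $2rd$ parameters, so their VC dimension is $O(rd)$ (Goldberg and Jerrum, 1995). The event for $M^*$ has probability at most $1/400$. By uniform convergence, the event for the minimizer has probability at most $2/400$. Outside both events, the two scores differ by at most $40\sigma$. ∎

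**Theorem 3 (Efficient estimation without tail conditions).** *If $n\ge Cr^2d\log^{13}(2d+B/\sigma)$, an efficient estimator returns a matrix of rank at most $r$ that achieves $\operatorname{acc}_{C\sigma}\ge0.99$ with probability at least $0.9$ on every instance in $\mathcal I(d,r,B)$.*

*Proof sketch.* The estimator descends a clipped squared loss and repeatedly halves the clipping level. Before each step it discards a few tokens, so that the loss-weighted covariance is spectrally small. Large residuals can then remain hidden only on a rectangle whose sides have mass about $\delta=rd/n$. Filtering residuals of total mass $\delta^2$ at resolution $d/n$ discards mass about $\delta^2n/d=r^2d/n$. This is small under the stated condition. Appendix B gives the proof.

## 5 Sample-Complexity Separation

**Theorem 4 (Statistical and computational sample complexity).** *Let $\sigma$ be a sufficiently small positive constant, $B=d^{\log d}$ and $C\log d\le r\le d^{1/100}$. Consider achieving $\operatorname{acc}_1\ge0.99$ with probability $0.9$ on every instance in $\mathcal I(d,r,B)$.*

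1. *Without a time limit, $O(rd)$ samples suffice.*
2. *For efficient estimators, $r^2d\log^{O(1)}d$ samples suffice.*
3. *Under the low-degree hypothesis, efficient estimators need $\Omega(r^2d/\log^2d)$ samples.*

This combines Proposition 1, Theorem 3 and Corollary 1. Compared with the order $d^2$ samples of a full-matrix fit, exhaustive search saves a factor of order $d/r$. Under the hypothesis, the saving that an efficient estimator can guarantee in this range is $d/r^2$, up to logarithms. The tail condition in Anonymous (2027) thus has a computational role. Independence and isotropy already give the statistical saving.

## 6 Conclusion

For independent isotropic tokens with arbitrary tails and $r\le d^{1/100}$, a low-degree lower bound and a polynomial-time algorithm meet at $r^2d$ samples, up to logarithms.

Three limitations remain. The bound against all efficient estimators is conditional, and we do not derive it from a cryptographic assumption. The construction uses a large radius and does not approach $r=\sqrt d$, where $r^2d$ reaches $d^2$. The observations are pre-softmax scores.

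**Appendix organization.** Appendix A proves Theorem 2 and then Theorem 1. Appendix B proves Theorem 3 and has its own local notation.

## A Computational Lower Bounds

Throughout this appendix, $d$ is sufficiently large. We use $kT<r\le d^{0.01}$ and $N\le d^{1.02}$ without further comment.

### A.1 Reduction to prediction

Let $u,u'\in\mathbb R^p$ have independent entries. Each $u_i$ is nonzero with probability $\beta$, and in that case has the law of a nonzero seed. Each $u'_j$ is Bernoulli($\beta$). For $t\le N$, draw independent uniform indices $I_t,J_t\in[p]$ and uniform signs $\varsigma_t,\varsigma'_t$.

**Lemma 1 (A rank-one block simulates the seed).** *Consider two laws for $(I_t,J_t,\varsigma_t,\varsigma'_t,\zeta_t)_{t\le N}$. In the real law, $\zeta_t=\varsigma_t\varsigma'_tu_{I_t}u'_{J_t}$. In the ideal law, the $\zeta_t$ are independent seeds. The total variation distance between them is $o(1)$.*

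*Proof.* View the pairs $(I_t,J_t)$ as edges of a bipartite multigraph, and let $S=\{t:\zeta_t\ne0\}$. Call a vertex active if its entry of $u$ or $u'$ is nonzero.

Condition on the indices and signs, and fix a value of $S$ whose edges form a matching. Given this value, the nonzero $\zeta_t$ have the same law in both models, because they use distinct symmetric entries of $u$. Let $N_1$ and $N_2$ count the other edges with exactly one and exactly two endpoints covered by $S$.

The ideal probability of $S$ is $\beta^{2|S|}(1-\beta^2)^{N-|S|}$. In the real law, all endpoints of $S$ are active with probability $\beta^{2|S|}$. Every other edge must then have an inactive endpoint. These are decreasing events in independent variables, so Harris's inequality bounds their joint probability below by the product of their probabilities. The ratio of real to ideal probability is therefore at least

$$(1-\beta)^{N_1}\mathbb 1\{N_2=0\}\ge1-\beta N_1-N_2.$$

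Under the ideal law, $S$ is independent of the edges, and $\mathbb E|S|^2\le2N^2\beta^4$. Hence the total variation distance is at most

$$\Pr(S\text{ is not a matching})+\beta\,\mathbb EN_1+\mathbb EN_2\le\frac{2N^2\beta^4}{p}+\frac{2N^2\beta^3}{p}+\frac{2N^3\beta^4}{p^2}=O(d^{-0.07}).\quad∎$$

**Proof of Theorem 2.** Given a data set, draw fresh indices and signs and form the tokens

$$x=(\bar x,\ \sqrt p\,\varsigma e_I),\qquad z=(\bar z,\ \sqrt p\,\varsigma'e_J).$$

Run the estimator, with its time limit, on the first $n$ samples after adding $\mathcal N(0,\sigma^2)$ noise to their labels. The data set *passes* if $|\widehat f(x,z)-y|\le1$ on at least a third of the remaining $d$ samples. The test accepts if some data set passes.

*Planted data.* By Lemma 1, we may use the real law of the seeds at a cost of $o(1)$. Conditionally on $U,V,u,u'$, the samples are then independent and identically distributed. The two tokens are independent, centered and isotropic. Moreover, $y=x^\top M^*z$ with

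$$M^*=U\operatorname{diag}\Big(\frac{s_\ell}{k\eta^2}H\Big)_{\ell\le T}V^\top\ \oplus\ \frac1p\,uu'^\top.$$

This matrix has rank at most $kT+1\le r$ and Frobenius norm at most $(T+4)s_{-1}\le d^{2T+5}$. The instance therefore lies in $\mathcal I(d,r,B)$, and the data set passes with probability at least $1/2-o(1)$.

*Null data.* Each held-out label is independent of its prediction. With probability $0.81-o(1)$, there is no spike or seed and both payloads lie in level $T$. In that case $y$ is $\pm d^2$ times a product of two amplitudes. Thus $y$ lies in any fixed interval of length two with probability at most $0.2$.

By Hoeffding's inequality, a null data set passes with probability at most $e^{-d/30}$. Since $r^2=o(d)$, a union bound over the data sets completes the proof. ∎

### A.2 The labels conceal the spikes

Put $v=(a,b)\in\mathbb R^{2kT}$ and $\Theta(y)=\mathbb E[vv^\top-I\mid y]$. Let $\mathcal S$ be the event that $\xi\neq0$ or $\xi'\ne0$.

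**Lemma 2 (Conditional moments).** *We have*

$$\|\mathbb E\,\Theta(y)^2\|_{\rm op}\le C\Gamma^2/k^2,\qquad \|\Pr(\mathcal S\mid y)\|_{L^2}\le CT\rho.$$

*Proof.* We bound conditional expectations by testing them against a function $\psi$ with $\mathbb E\psi(y)^2=1$.

**Step 1: lower bounds on the label law.** With probability at least $0.08$, there are no spikes and exactly one payload lies in level $T$. Then $y=\zeta$. Consequently $|\psi(0)|\le C$ and

$$\int_{-4s_\ell}^{4s_\ell}\psi^2\le \frac{CTs_\ell}{\beta^2},\qquad -1\le\ell\le T.\tag{4}$$

For $\ell\ge1$, with probability at least $\delta_\ell^2/2$ there is no spike or seed and both payloads lie in level $\ell$. Then $y/s_\ell$ has density $\frac12\log(1/|t|)$ on $[-1,1]$. Hence

$$\int_{-s_\ell/2}^{s_\ell/2}\psi^2\le \frac{Cs_\ell}{\delta_\ell^2},\qquad 0\le\ell\le T.\tag{5}$$

The case $\ell=0$ follows from (4), since $\delta_0^2\le d^{-0.76}\le\beta^2/T$.

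**Step 2: smoothing by the amplitudes.** Condition on $\zeta=0$ and on the supports of $\xi,\xi',\pi,\pi'$. By (3), $y$ is a sum of at most four terms $\pm Agg'$, each involving a different pair of amplitudes.

Select one term and write $y=g(\pm Ag'+c_1)+c_2$. Here $c_1$ depends on neither $g$ nor $g'$, and $c_2$ does not depend on $g$. Suppose that $y$ takes values in an interval $\mathcal J$. Apply Cauchy–Schwarz in $g$, and then use $\mathbb E_{g'}|{\pm Ag'}+c_1|^{-1/2}\le2A^{-1/2}$. This gives

$$\mathbb E\big[|\psi(y)|\,\big|\,\text{supports},\ \zeta=0\big]\le\Big(\frac2A\int_{\mathcal J}\psi^2\Big)^{1/2}.\tag{6}$$

Now select the term with the largest $A$. For some $\ell\in\{-1,\dots,T\}$ we have $s_\ell/(64k)\le A\le s_\ell$, and so $|y|\le4s_\ell$. If there is no term, then $y=0$. In both cases Step 1 yields

$$\mathbb E\big[|\psi(y)|\,\big|\,\text{supports},\ \zeta=0\big]\le C\sqrt{kT}/\beta.\tag{7}$$

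**Step 3: one spike coordinate.** Fix $(\ell,i)$ and let $\mathcal T=\{\xi_{\ell,i}\ne0\}$. Let $F$ be a function of $\xi$ with $\mathbb EF=1$ and $0\le F\le3\cdot\mathbb 1_{\mathcal T}/\Pr(\mathcal T)$. We claim that

$$\|\mathbb E[F\mid y]-1\|_{L^2}\le C\Gamma/k.\tag{8}$$

Let $y^0$ be the label computed with $\xi$ replaced by zero. It is independent of $\xi$, and $\mathbb E\psi(y^0)^2\le1/\Pr(\xi=0)\le2$. Therefore

$$|\mathbb E(F-1)\psi(y)|=|\mathbb E(F-1)(\psi(y)-\psi(y^0))|\le\mathbb E\big[F\,|\psi(y)-\psi(y^0)|\big]+3\sqrt{T\rho}.$$

On $\mathcal T$, we have $y=y^0$ outside the three events

$$E_1=\{\zeta\ne0\},\qquad E_2=\{\zeta=0,\ \xi'\ne0\},\qquad E_3=\{\zeta=0,\ \xi'=0,\ \pi'_{\ell,i}\ne0\}.$$

These events are independent of $\xi$. Their probabilities are at most $\beta^2$, $T\rho$ and $\delta_\ell/k$, respectively.

We first bound the terms containing $y^0$. Independence and Cauchy–Schwarz give

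$$\mathbb E[F|\psi(y^0)|\mathbb 1_{E_1\cup E_2}]\le\sqrt{2(\beta^2+T\rho)}.$$

The law of $y^0$ given $E_3$ does not depend on $i$, because the signs of $H$ are absorbed by a symmetric amplitude. As $i$ varies, the $k$ events $E_3$ are disjoint and equally likely. Thus

$$\mathbb E[F|\psi(y^0)|\mathbb 1_{E_3}]\le\sqrt2/k.$$

We next bound the terms containing $y$. On $E_1$ use Cauchy–Schwarz and $\mathbb EF^2\le6k/\rho$. On $E_2$ use (7). The results are

$$\mathbb E[F|\psi(y)|\mathbb 1_{E_1}]\le\beta\sqrt{6k/\rho},\qquad \mathbb E[F|\psi(y)|\mathbb 1_{E_2}]\le \frac{CT\rho\sqrt{kT}}{\beta}=\frac{C(kT)^{3/2}d^{-0.03}}k.$$

All the bounds obtained so far are $O(1/k)$.

The remaining event is $\mathcal T\cap E_3$. There the label consists of one term with $A=s_{\ell-1}/8$ and at most one further term, of size at most $s_\ell$. So $|y|\le s_{\ell-1}/2$. Equations (5) and (6) give

$$\mathbb E[F|\psi(y)|\mathbb 1_{E_3}]\le C\,\frac{\delta_\ell}k\cdot\frac1{\delta_{\ell-1}}=\frac{C\Gamma}k.$$

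This proves (8). By symmetry, the same bound holds for $\xi'$.

**Step 4: completion.** Apply (8) with $F=\mathbb 1_{\mathcal T}/\Pr(\mathcal T)$, use $k\ge\Gamma$, and sum over the positions. This proves the second assertion of the lemma.

For the first assertion, put $w=\lambda(\xi,\xi')$. Then $\|vv^\top-ww^\top\|_F\le C\lambda\eta\sqrt k\le C/d$. Applying (8) with $F=(\rho/\rho_\ell)\lambda^2\xi_{\ell,i}^2$ shows that each diagonal entry of $\mathbb E[ww^\top-I\mid y]$ has $L^2$ norm at most $C\Gamma/k$.

The only nonzero off-diagonal entries of $ww^\top$ pair a coordinate of $\xi$ with a coordinate of $\xi'$. Use (7) when $\zeta=0$ and Cauchy–Schwarz otherwise:

$$\big|\mathbb E[\lambda^2\xi_{\ell,i}\xi'_{\ell',j}\psi(y)]\big|\le\lambda^2\frac{\rho^2}{k^2}\cdot\frac{C\sqrt{kT}}\beta+\lambda^2\frac\rho k\beta\le Cd^{-0.03}\sqrt{T/k}.$$

There are $2(kT)^2$ such entries. The squared $L^2$ norms of their conditional expectations sum to at most $C(kT)^3d^{-0.06}/k^2\le C/k^2$.

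Thus $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ is diagonal with $\mathbb E\Theta_1^2\preceq C\Gamma^2k^{-2}I$, and $\mathbb E\|\Theta_2\|_F^2\le C/k^2$. The inequality $\Theta^2\preceq2\Theta_1^2+2\Theta_2^2$ finishes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1: Hermite expansion for one data set.** Define the symmetric Hermite tensors $\mathsf H_j$ by

$$e^{\langle t,v\rangle-\|t\|^2/2}=\sum_{j\ge0}\frac{\langle \mathsf H_j(v),t^{\otimes j}\rangle}{\sqrt{j!}},$$

and let $\mathsf c_j(y)=\mathbb E[\mathsf H_j(v)\mid y]$. With $W=U\oplus V$, the generating function gives

$$\mathbb E[\mathsf H_j(\bar x,\bar z)\mid W,y]=W^{\otimes j}\mathsf c_j(y).$$

The labels have the same law in both models and are independent of $W$. Under the null, the Hermite polynomials are orthonormal conditionally on the labels. The squared advantage is therefore the sum of the squared $L^2$ norms of their planted conditional means. For one data set, this equals

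$$\mathsf A=\mathbb E_{W,W'}\sum_{j_1+\dots+j_N\le D}\ \prod_{t=1}^N\kappa_{j_t},\qquad \kappa_j=\mathbb E_y\langle\mathsf c_j(y),R^{\otimes j}\mathsf c_j(y)\rangle.\tag{9}$$

Here $W'$ is an independent copy of $W$, and $R=W^\top W'$.

**Step 2: bounds on the coefficients.** We have $\kappa_0=1$. The odd coefficients vanish because $(-v,y)$ has the same law as $(v,y)$.

Put $X=p\|R\|_F^2$. Since $\mathsf c_2=\Theta/\sqrt2$, Lemma 2 and (2) give

$$N|\kappa_2|\le\frac N2\,\mathbb E\big[\|\Theta R\|_F\|R\Theta\|_F\big]\le\frac{CN\Gamma^2}{k^2}\|R\|_F^2\le\frac X{32}.\tag{10}$$

This step determines the constant $c_0$.

For the higher orders we use Mehler's formula in dimension $m$:

$$\sum_jt^j\|\mathsf H_j(v)\|^2=(1-t^2)^{-m/2}e^{t\|v\|^2/(1+t)}.$$

Taking $t=1/A$ shows that $\|\mathsf H_j(v)\|^2\le e^2A^j$ whenever $A\ge\max\{\|v\|^2,m,2\}$. In our case $A=7r/\rho$ is always allowed, and $2r$ is allowed outside $\mathcal S$. Therefore

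$$\|\mathsf c_j(y)\|\le e(2r)^{j/2}+eA^{j/2}\Pr(\mathcal S\mid y).$$

For $j\ge4$ we have $(2r)^{j/2}\le\rho A^{j/2}$, so Lemma 2 yields

$$|\kappa_j|\le CT^2\rho^2(A\|R\|_F)^j.\tag{11}$$

**Step 3: summation up to degree $D$.** For any $0<\vartheta\le1$, the inner sum in (9) is at most

$$\vartheta^{-D}\exp\Big(N\sum_{j\ge2}|\kappa_j|\vartheta^j\Big).$$

Choose $\vartheta^2=\min\{1,16D/X\}$. Then $\vartheta^{-D}\le e^{X/32}$ and $\vartheta^2\|R\|_F^2\le16D/p$. Since $A^2D/p=o(1)$, equation (11) gives

$$N\sum_{j\ge4}|\kappa_j|\vartheta^j\le\frac{CNT^2r^4D^2}{\rho^2d^2}\le CT^2d^{-0.04}\le1.$$

Together with (10), this shows that $\mathsf A\le e\,\mathbb Ee^{X/16}$.

**Step 4: the overlap.** Let $Z$ be a standard Gaussian $p\times kT$ matrix with polar factor $U'$. By rotation invariance, $\mathbb E[Z\mid U']=\bar sU'$, where $\bar s$ is the expected mean singular value. Gordon's bound on the expected least singular value gives $\bar s\ge\sqrt p-\sqrt{kT}\ge\sqrt{p/2}$.

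The matrix $U^\top Z$ has independent standard Gaussian entries. Jensen's inequality, applied to both blocks of $R$, therefore yields

$$\mathbb Ee^{X/8}\le\mathbb E\exp\big(\chi^2_{2(kT)^2}/4\big)=2^{(kT)^2}.$$

Hence $\mathsf A\le e\,2^{r^2}$.

**Step 5: many data sets.** Let $m_*=\lceil e^{r^2}\rceil$. The planted location is independent of all the labels. A Hermite polynomial involving two or more data sets has conditional mean zero under $\mathbb P$. For a nonconstant one involving a single data set, the conditional mean is divided by $m_*$. Thus

$$\operatorname{Adv}_D^2=1+\frac{\mathsf A-1}{m_*}\le1+e(2/e)^{r^2}=1+o(1).$$

Finally, the logarithm of the input size is at most $2r^2$, and $D\ge4r^4$. ∎

## B Upper Bounds without Tail Conditions

*Discarding* a set of tokens means that, in all later samples, such a token is replaced by zero. The label and the noise are also set to zero whenever either token is discarded. The two tokens remain independent. Every subroutine uses fresh samples.

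### B.1 Whitening, filtering and capping

We use two matrix inequalities. First, let $0\preceq F_t\preceq I_s$ be an adapted sequence with conditional means $\bar F_t$, and put $c_*=1-1/e$. The matrix supermartingale of Tropp (2011), together with $e^{-F}\preceq I-c_*F$, gives

$$\mathbb E\operatorname{tr}\exp\sum_t(c_*\bar F_t-F_t)\le s.\tag{12}$$

Second, let $\widehat G$ be the average of $m$ independent copies of a $d\times d$ matrix $Z$. Suppose that $\|Z\|_{\rm op}\le\Lambda$ and $\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op}\le\nu$. Integrating the matrix Bernstein inequality (Tropp, 2015) gives

$$\mathbb E\|\widehat G-\mathbb EZ\|_{\rm op}^2\le C\Big(\frac{\nu\log 2d}m+\frac{\Lambda^2\log^22d}{m^2}\Big).\tag{13}$$

**Lemma 3 (Whitening).** *Let $x\in\mathbb R^s$ have finite second moments, and let $\Lambda=s/\gamma\le m$. From $2m$ independent copies, form*

$$S'=\frac1m\sum_{i\le m}x_ix_i^\top,\qquad S=\frac2m\sum_{i\le2m}x_ix_i^\top.$$

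*Discard $x$ unless $xx^\top\preceq\Lambda S'$. Then $\mathbb ES=4\,\mathbb Exx^\top$, and the expected discarded mass is at most $2\gamma$. Except with probability $se^{-m/\Lambda}$, the second moment matrix after discarding is at most $S$.*

*Proof.* For a fresh $x$, let $q=x^\top(mS'+xx^\top)^+x$. Exchangeability gives $\mathbb Eq\le s/(m+1)$. Since $xx^\top\preceq q(mS'+xx^\top)$, discarding requires $q>\Lambda/(m+\Lambda)$. Markov's inequality gives the mass bound.

For the last claim, condition on $S'$. Apply (12) to the retained outer products of the second batch, whitened by $S'$ on its range and divided by $\Lambda$. Markov's inequality shows that, except with the stated probability, $c_*$ times the retained second moment is at most $S/2$. ∎

**Lemma 4 (Filtering).** *Suppose $x\in\mathbb R^d$ satisfies $\|x\|^2\le\Lambda$ and is observed together with a weight $h\in[0,1]$. From $m$ samples one can compute a set $\mathcal A$ such that*

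$$\mathbb E\,\big\|\mathbb E[h\,\mathbb 1_{\mathcal A}(x)\,xx^\top\mid\mathcal A]\big\|_{\rm op}\le\frac{3\,\mathbb Eh}\gamma+\frac{4\Lambda\log d}m.$$

*If $\mathbb Exx^\top\preceq I$, then $\Pr(x\notin\mathcal A)\le\gamma$.*

*Proof.* Define successively

$$Y_t=\frac{\exp\sum_{i<t}F_i}{\operatorname{tr}\exp\sum_{i<t}F_i},\qquad \mathcal A_t=\Big\{x:\sum_{i\le t}x^\top Y_ix\le\frac m\gamma\Big\},\qquad F_t=\frac{h_t\mathbb 1_{\mathcal A_t}(x_t)x_tx_t^\top}\Lambda,$$

and output $\mathcal A=\mathcal A_m$. The mass bound is Markov's inequality.

The Golden–Thompson inequality gives

$$\lambda_{\max}\Big(\sum_tF_t\Big)\le\log d+(e-1)\sum_t\langle Y_t,F_t\rangle.$$

For every $x$, we have $\sum_t\mathbb 1_{\mathcal A_t}(x)x^\top Y_tx\le m/\gamma$. Hence $\sum_t\langle Y_t,\bar F_t\rangle\le m\,\mathbb Eh/(\gamma\Lambda)$. By (12) and Jensen's inequality,

$$c_*\,\mathbb E\lambda_{\max}\Big(\sum_t\bar F_t\Big)\le2\log d+\frac{(e-1)m\,\mathbb Eh}{\gamma\Lambda}.$$

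Finally, $\mathcal A\subseteq\mathcal A_t$ implies $\sum_t\bar F_t\succeq(m/\Lambda)\,\mathbb E[h\mathbb 1_{\mathcal A}xx^\top\mid\mathcal A]$. ∎

The next lemma is a distributional form of the reweighting of Cohen et al. (2015). It is used only in the analysis.

**Lemma 5 (Capping).** *Let $b\in\mathbb R^k$ have finite second moments, and let $K>0$. There is a function $\omega(b)\in[0,1]$ with $\Pr(\omega<1)\le k/K$ and $\omega\,bb^\top\preceq K\,\mathbb E[\omega\,bb^\top]$.*

*Proof.* For $\Sigma\succ0$, let $\omega_\Sigma=\min\{1,K/(b^\top\Sigma^{-1}b)\}$. For $t>0$, the map $\Sigma\mapsto tI+\mathbb E[\omega_\Sigma bb^\top]$ is monotone. Its iterates from $tI+\mathbb Ebb^\top$ decrease to a fixed point $\Sigma_t$, which is nondecreasing in $t$. At this fixed point,

$$K\Pr(\omega_{\Sigma_t}<1)\le\mathbb E[\omega_{\Sigma_t}b^\top\Sigma_t^{-1}b]\le k,\qquad \omega_{\Sigma_t}bb^\top\preceq K\Sigma_t.$$

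Take the monotone limit as $t\downarrow0$. ∎

### B.2 The estimator

Let $L=\max\{L_0,\log(2d+B/\sigma)\}$, where $L_0$ is a large constant chosen last. The notation $o(\cdot)$ refers to $L\to\infty$. Set

$$\gamma=L^{-3},\qquad \phi_0=\frac{\gamma^2}{r^2L^4},\qquad m=\Big\lceil\frac{dL}{\phi_0}\Big\rceil,\qquad \Lambda=\frac d\gamma,\qquad J=\lceil C_1L\rceil.$$

Start from $\widehat M=0$. Let $t_*=\lceil\log_2(1+B/\sigma)\rceil$. Stage $t=0,\dots,t_*$ uses the clipping level $\tau_t=2^{t_*-t}\sigma/\sqrt{\phi_0}$. Within a stage we rescale so that $\tau_t=1$, which gives $\mathbb E\epsilon^2\le\phi_0$. Write

$$\Delta=M^*-\widehat M,\quad f=x^\top\Delta z,\quad \varrho=f+\epsilon,\quad h=\min\{\varrho^2,1\},\quad \psi=\varrho\,\mathbb 1\{|\varrho|\le1\}.$$

The residual $\varrho$ is observable. The potential is $\phi=\mathbb Eh$.

**Descent at rank $k$.**

1. Repeat $J$ times on the $x$ side: apply Lemma 3, whiten by its matrix $S$, and discard the tokens rejected by Lemma 4.
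2. Do the same on the $z$ side. In each of these two loops, keep the other token's law as it was at the start of the step.
3. Apply all the discards, and whiten by the last matrices $S_1,S_2$ on their ranges.
4. In these coordinates, let $\widehat G$ be the average of $\psi xz^\top$ over $m$ samples. Add its best rank-$k$ approximation to $\widehat M$.

**Truncation from rank $k$.**

1. Write $\widehat M=UV^\top$, where $U$ and $V$ have $k$ columns.
2. Apply Lemma 3 to $U^\top x$ and to $V^\top z$, using independent batches and $m'=\lceil2kL/\gamma\rceil$.
3. From the same batches, form $S_1=\frac2{m'}\sum_i x_ix_i^\top$ and $S_2=\frac2{m'}\sum_j z_jz_j^\top$.
4. Replace $\widehat M$ by $UYV^\top$ with $\operatorname{rank}Y\le r$. Choose $Y$ so that $S_1^{1/2}UYV^\top S_2^{1/2}$ is the rank-$r$ truncated singular value decomposition of $S_1^{1/2}\widehat MS_2^{1/2}$.

Each stage performs descent at ranks $2r,4r,\dots,2^{N_0}r$, for an absolute constant $N_0$, and then truncates from rank $2^{N_0+1}r$. At the start of a descent step at rank $k$, we thus have $\operatorname{rank}\Delta\le k$. The algorithm runs in polynomial time and uses $O(L^2m)=O(r^2dL^{13})$ samples.

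### B.3 Progress of one descent step

**Lemma 6 (Contraction).** *Suppose that $\operatorname{rank}\Delta\le k=O(r)$, $\phi\le L^2\phi_0$ and $\mathbb Ef^2\le2^{J-1}\phi_0$. Let $\mathcal W$ be the event that every whitening in the step succeeds. For large $L$, the new potential satisfies*

$$\mathbb E[\phi^+\mathbb 1_{\mathcal W}]\le(1-c)\phi+C\phi_0,$$

*where $c$ and $C$ do not depend on $k/r$.*

*Proof.* Let $\theta\le1/8$ be a small absolute constant. Set

$$\varphi=\phi+\phi_0,\qquad \mu=4\varphi/\gamma,\qquad K=\theta/\mu,\qquad \delta=k/K.$$

The assumption on $\phi$ gives $\mu\delta\le\delta^2=o(\varphi)$.

**Step 1: the loops remove unbounded residual energy.** Apply Lemma 5 to the two $k$-dimensional factors of $f$. We obtain weights $\omega_1(x)$ and $\omega_2(z)$, and the sets $A_j=\{\omega_j=1\}$ have mass at least $1-\delta$. Define

$$Q_1=\Delta\,\mathbb E[\omega_2zz^\top]\Delta^\top,\qquad Q_2=\Delta^\top\mathbb E[\omega_1xx^\top]\Delta.$$

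Then $\omega_2f^2\le Kx^\top Q_1x$. Splitting according to whether $|\varrho|\le1$ gives

$$\omega_2f^2\le2h+2\epsilon^2+Kh\,x^\top Q_1x.$$

Let $q_j$ be the mean of $x^\top Q_1x$ after $j$ rounds of the $x$ loop, so that $q_0\le\mathbb Ef^2$. Let $S^{(j)}$ be the whitening matrix of round $j$, and let $\mu^{(j)}$ be the operator norm in Lemma 4. The last display implies

$$q_j\le2\varphi+K\mu^{(j)}\operatorname{tr}(Q_1S^{(j)}).$$

Conditionally on the whitening, $\mathbb E\mu^{(j)}\le\mu$. Also $\mathbb E\operatorname{tr}(Q_1S^{(j)})=4\,\mathbb Eq_{j-1}$. Hence $\mathbb Eq_j\le2\varphi+\frac12\mathbb Eq_{j-1}$, and so $\mathbb E\operatorname{tr}(Q_1S_1)\le20\varphi$. The same argument applies to $z$.

From now on, use the final token laws and the whitened coordinates. By Markov's inequality, with probability at least $0.6$,

$$\operatorname{tr}Q_1,\ \operatorname{tr}Q_2\le200\varphi,\qquad \mathbb E[hxx^\top],\ \mathbb E[hzz^\top]\preceq10\mu I.\tag{14}$$

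On $\mathcal W$, we also have $\mathbb Exx^\top,\mathbb Ezz^\top\preceq I$.

**Step 2: the gradient has a large low-rank part.** Assume (14), the event $\mathcal W$, and $\phi\ge\phi_0/\theta$. Let $\phi'\le\phi$ be the potential after discarding. Put $G=\mathbb E[\psi xz^\top]$ and $\mathcal R=A_1\times A_2$.

Suppose that a function $g$ satisfies $\mathbb E[g^2\mid x]\le x^\top Qx$ with $Q\succeq0$. Cauchy–Schwarz, applied first conditionally on $x$ and then over $x$, gives

$$\mathbb E[\sqrt h\,|g|\,\mathbb 1_{A_1^c}]\le\sqrt{10\mu\delta\operatorname{tr}Q}=o\big(\sqrt{\phi\operatorname{tr}Q}\big).\tag{15}$$

The symmetric bound holds for $A_2^c$.

On $A_1^c\times A_2$ and on $A_1\times A_2^c$, use $h\le\sqrt h(|f|+|\epsilon|)$ and apply (15) with $Q_1$ and $Q_2$, respectively. The remaining corner has mass at most $\delta^2$. Therefore

$$\mathbb E[h\mathbb 1_{\mathcal R^c}]\le\sqrt{\phi\phi_0}+o(\phi).$$

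Inside $\mathcal R$, we have

$$\Pr(\mathcal R,\ |\varrho|>1)\le2K\,\mathbb E[h\,x^\top Q_1x]+2\phi_0\le C\theta\phi.$$

Combining these two bounds gives

$$\phi'\le\mathbb E[\psi^2\mathbb 1_{\mathcal R}]+(C\sqrt\theta+o(1))\phi.\tag{16}$$

Let $P$ project onto the eigenspaces of $\mathbb E[\mathbb 1_{A_1}xx^\top]$ with eigenvalue at least $\theta$. Put $W=P\Delta$ and $g=x^\top Wz$. Then $\operatorname{rank}W\le k$, and

$$\|W\|_F^2\le\theta^{-1}\operatorname{tr}Q_2,\qquad \mathbb E[(f-g)^2\mathbb 1_{\mathcal R}]\le\theta\operatorname{tr}Q_1.$$

On $\mathcal R$, write $g=\varrho-\epsilon-(f-g)$ and use Cauchy–Schwarz. Outside $\mathcal R$, use (15) with $WW^\top$ and $W^\top W$. This yields

$$\langle G,W\rangle=\mathbb E[\psi g]\ge\mathbb E[\psi^2\mathbb 1_{\mathcal R}]-(C\sqrt\theta+o(1))\phi.$$

Let $\|\cdot\|_{(k)}$ denote the Euclidean norm of the top $k$ singular values. Fix $\theta$ small and combine the last display with (16):

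$$\phi'\le C\sqrt\phi\,\|G\|_{(k)}+\phi/4.$$

So either $\phi'\le\phi/2$ or $\|G\|_{(k)}^2\ge c\phi$.

**Step 3: the update.** Every real $g$ satisfies $\min\{(\varrho-g)^2,1\}\le h-2\psi g+g^2$. On $\mathcal W$, the update therefore gives

$$\phi^+\le\phi'-\|\widehat G\|_{(k)}^2+2\|\widehat G\|_{(k)}\|\widehat G-G\|_{(k)}\le\phi'-\tfrac14\|G\|_{(k)}^2+\tfrac52k\|\widehat G-G\|_{\rm op}^2.$$

Apply (13) to $Z=\psi xz^\top$. Its variance parameter has mean at most $2\Lambda\mu$. The last term above thus has expectation at most $Ck\varphi\phi_0/\gamma^2\le\phi_0$.

If $\phi\ge\phi_0/\theta$, Step 2 provides a decrease of $c\phi$ with probability at least $1/2$. Otherwise the conclusion follows from $\phi'\le\phi$ after enlarging $C$. ∎

### B.4 Completion of the proof of Theorem 3

**Truncation.** Suppose that both of its whitenings succeed. Since $\operatorname{rank}M^*\le r$, the change in the predicted score has second moment, on the retained tokens, at most

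$$\|S_1^{1/2}(\widehat M-UYV^\top)S_2^{1/2}\|_F^2\le\|S_1^{1/2}\Delta S_2^{1/2}\|_F^2=\frac4{m'^2}\sum_{i,j\le2m'}f(x_i,z_j)^2.\tag{17}$$

Each pair $(x_i,z_j)$ has the product law, and $\mathbb E\min\{f^2,1\}\le2\varphi$. So, except with probability $8m'^2\varphi$, every term in the sum is at most one.

Restricted to that event, the right side of (17) is at most $16$ and has expectation at most $32\varphi$. The expected potential after a successful truncation is therefore at most $66\varphi$. Halving the clipping level multiplies the potential by at most four.

**Iteration.** Declare a failure if any of the following occurs:

- a whitening fails;
- some $|f(x_i,z_j)|$ in (17) exceeds one;
- $\phi>L^2\phi_0$ at the start of a descent step.

Before a failure, a descent step changes each retained score by at most $\Lambda^2\tau_t$. A truncation changes the score by at most $4\tau_t$ in $L^2$. In the current units we therefore have $\mathbb Ef^2\le e^{CL}\phi_0$, so Lemma 6 applies once $C_1$ is large.

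Choose $N_0$ so that $264(1-c)^{N_0}\le1/2$. Let $\bar\phi_t$ be the expected potential at the start of stage $t$, counted as zero after a failure. Then

$$\bar\phi_0\le\phi_0,\qquad \bar\phi_{t+1}\le\tfrac12\bar\phi_t+C\phi_0.$$

The expected potential is thus $O(\phi_0)$ at every step.

Each stage consequently fails with probability $O(L^{-2})+O(m'^2\phi_0)=O(L^{-2})$, and the total failure probability is $O(1/L)$. There are $O(L^2)$ calls to Lemmas 3 and 4. The expected mass discarded before a failure is therefore $O(L^2\gamma)=O(1/L)$.

Take $L_0$ large and apply Markov's inequality. With probability at least $0.9$, there is no failure, the discarded mass is at most $0.001$, and the retained pairs satisfy, in the original units,

$$\mathbb E\min\{\varrho^2,\tau_{t_*}^2\}\le C\phi_0\tau_{t_*}^2=C\sigma^2.$$

Since $\tau_{t_*}/\sigma=\phi_0^{-1/2}$ is large, Markov's inequality for $\varrho$ and for $\epsilon$ shows that $|f|\le C\sigma$ on at least 99% of the token pairs. ∎
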